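\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\ul}{\underline{\lambda}}

\title{The exact budget of degree centrality for root finding\\ in growing random networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network is grown one vertex at a time, each newcomer sending $m\ge1$ edges to older vertices chosen with weights $f(\text{degree})$. Let $K_\Psi(\ep)$ be the number of highest degree vertices needed to capture the root of a large snapshot with probability $1-\ep$. In the persistent regime $\sum_k f(k)^{-2}<\infty$, Banerjee and Huang placed $K_\Psi(\ep)$ between two powers of $1/\ep$, which do not match when $m>1$ and $f$ is nonlinear. We find the exponent for every $m$ and every $f$ in this regime, with no further assumption. It equals $\lambda/f_*$, where $f_*=\min f$ and $\lambda$ is an explicit growth rate depending on $f$ and $m$. When $\lambda<\infty$ we prove that
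\[
K_\Psi(\ep)=(c+o(1))\big(\ep^{-1}\log^{r-1}(1/\ep)\big)^{\lambda/f_*},
\]
where $r$ is the number of minimizers of $f$, and that $c>0$ exactly when a Malthusian condition holds. For linear $f$ we compute $c$ in closed form. No algorithm that sees only the degrees can do better. In the non-persistent regime we prove, again for every $m$, a central limit theorem for the logarithm of the degree rank of the root.
\end{abstract}

\noindent\textbf{Keywords:} attachment functions; collapsed branching processes; degree centrality; renewal theory; root finding.

\section{Introduction}

A network that has grown over a long period is often observed only once, with no record of the order in which its vertices arrived. Root finding asks for a short list of vertices that is likely to contain the first one. If vertices attract new edges according to their degrees, the obvious list consists of the vertices of largest degree. It is cheap to compute and makes sense whether or not the network has cycles. This article determines how long the list has to be.

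\subsection{Model definition}

Fix an integer $m\ge1$ and an attachment function $f:\{m,m+1,\dots\}\to(0,\infty)$. The graph $\GG_1$ consists of the \emph{root} $v_0$ and a vertex $v_1$, joined by $m$ edges. For $n\ge2$, the graph $\GG_n$ is obtained from $\GG_{n-1}$ by adding a vertex $v_n$ with $m$ edges, placed one after another. Each edge selects its target among $v_0,\dots,v_{n-1}$, and a vertex whose current degree is $k$ has weight $f(k)$. We write $d_j(n)$ for the degree of $v_j$ in $\GG_n$. This is the model of \cite{BH23} with a constant attachment sequence. The case $m=1$, $f(k)=k$ is the Barab\'asi--Albert tree.

\subsection{Degree centrality, persistence and root finding}\label{history}

Bubeck, Devroye and Lugosi \cite{BDL17} showed that uniform and linear preferential attachment trees admit confidence sets for the root whose size does not depend on $n$. Banerjee and Bhamidi \cite{BB22} treated trees with general $f$ by means of Jordan centrality. For degree centrality, the existence of such sets is tied to \emph{persistence}, the property that the leading vertices eventually stop changing. Following \cite{DM09,Gal13}, it was shown in \cite{BB21} that, under additional conditions on $f$, persistence is decided by the convergence of $\sum_kf(k)^{-2}$. See \cite{Iye24} for extensions, and \cite{Iye26} for an example showing that convergence alone is not enough. We call the convergent case the \emph{persistent regime} in any event.

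Write $K_\Psi(\ep)$ for the number of top degree vertices needed at error tolerance $\ep$ (Definition \ref{budget}), and $f_*=\min_{k\ge m}f(k)$. Banerjee and Huang \cite[Theorems 2.2, 2.3 and 2.5]{BH23} proved the following.
\begin{itemize}
\item[(i)] \emph{Linear attachment.} If $f(k)=k+\beta$ with $\beta\ge0$, then $\ep^{(2m+\beta)/(m(m+\beta))}K_\Psi(\ep)$ lies between a positive constant and $\exp(O(\sqrt{\log(1/\ep)}))$.
\item[(ii)] \emph{Persistent regime.} Suppose that $f(k)\le C_fk$, and that two further conditions involving the Malthusian rate $\lambda^*$ of the tree model hold. Then for every $\delta>0$,
\begin{align}
C\ep^{-\lambda^*/f_*}\le K_\Psi(\ep)&\le C_\delta\,\ep^{-\lambda^*/f_*-\delta}&&\text{if }m=1,\label{old1}\\
C\ep^{-f_*/(mf(m))}\le K_\Psi(\ep)&\le C_\delta\,\ep^{-2C_f/f_*-\delta}&&\text{if }m>1.\label{old2}
\end{align}
\item[(iii)] \emph{Non-persistent regime.} For $m=1$ and sufficiently regular $f$, a ball around the vertex of maximal degree contains the root with high probability, and has at most $b_n$ vertices for an explicit sequence $b_n\to\infty$.
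\end{itemize}
The gap in \eqref{old2} is wide: for $f(k)=k^\eta$ with $\frac12<\eta<1$, the two exponents are $1/m$ and $2/m$. In \cite[Remark 2.4(d)]{BH23} it is left open whether the lower bound is ever tight. The obstacle named there is that for $m>1$ the network is not the skeleton of a branching process.

We know of no later improvement of these bounds for degree centrality. Algorithms that also inspect the edges can need fewer vertices: in the Barab\'asi--Albert tree, $\ep^{-1+o(1)}$ suffice \cite{CCLLR24}. Root finding in other models with cycles is studied in \cite{BCL23,DLM26,BS26}, and the rank of the root of a uniform attachment tree in \cite{CDL26}. Related questions on degrees are treated in \cite{PRR17}, which gives joint limit laws under linear attachment, and in \cite{GI26}, which concerns how long a vertex of an attachment tree stays a leaf.

\subsection{Our contribution}

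Our main result, Theorem \ref{general}, replaces \eqref{old1} and \eqref{old2} by one asymptotic formula valid for all $m$. The exponent is obtained under the sole assumption $\sum_kf(k)^{-2}<\infty$. Under a Malthusian condition we also obtain the logarithmic correction and the leading constant. Theorem \ref{linear} evaluates the constant for linear attachment. Proposition \ref{optimal} shows that these are the exact costs of root finding from degrees by any method. In the non-persistent regime, Theorem \ref{nonpers} gives confidence sets of size $b_n^{o(1)}$ from degrees alone, and it also covers $m>1$.

The results are stated in Section \ref{results}. Section \ref{embedding} proves a growth theorem for the continuous time embedding of the network. Section \ref{martingales} identifies the limiting rank of the root, and Section \ref{lower} contains the lower bounds. The three theorems are proved in Sections \ref{gensec}--\ref{nonsec}.

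\medskip\noindent\textbf{Notation:} Constants $C$ may depend on $f$, $m$ and the order of the moment being estimated, and may differ between occurrences. We write $\|\cdot\|_q$ for the $L^q(\PP)$ norm. Let $\{E_{j,k}:j\ge0,\,k\ge m\}$ be independent standard exponential variables, and put
\[
S_j(k)=\sum_{i=m}^{k-1}\frac{E_{j,i}}{f(i)},\qquad
\xi_j(t)=\#\{k>m:S_j(k)\le t\},\qquad
\Phi_l(k)=\sum_{i=m}^{k-1}\frac1{f(i)^l}.
\]
Note that $\xi_j(t)=0$ for $t\le0$. We drop the index $j$ for a generic copy.

\subsection{Assumptions on attachment functions}

Our only standing assumption is that $f(k)\to\infty$, which is automatic when $\Phi_2(\infty)<\infty$. Thus $f_*>0$, and
\[
r=\#\{k\ge m:f(k)=f_*\}
\]
is finite. Let $\mu(t)=\E\xi(t)$, and use the same letter for the associated measure. As in \cite{RTV07}, its Laplace transform is
\[
\hat\mu(\theta)=\int_0^\infty e^{-\theta t}\mu(dt)=\sum_{k>m}\E e^{-\theta S(k)}=\sum_{k=m}^\infty\prod_{i=m}^k\frac{f(i)}{\theta+f(i)}.
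\]
With $\inf\emptyset=\infty$, define
\[
\lambda=\inf\{\theta>0:\hat\mu(\theta)\le m\},\qquad \ul=\inf\{\theta>0:\hat\mu(\theta)<\infty\}.
\]
Since $\hat\mu(\theta)>f_*/\theta$, we have $\lambda>0$. Moreover $\lambda<\infty$ if and only if $\ul<\infty$, and then $\hat\mu(\lambda)\le m$ by monotone convergence. The Malthusian condition is
\[
\text{(M)}\qquad \lambda<\infty,\qquad \hat\mu(\lambda)=m,\qquad \int_0^\infty te^{-\lambda t}\mu(dt)<\infty .
\]

\begin{remark}\label{assump}
If $f(k)=C(k+\beta)$, then $\mu(t)=(m+\beta)(e^{Ct}-1)$, so $\hat\mu(\theta)=C(m+\beta)/(\theta-C)$ for $\theta>C$. As $\hat\mu$ increases with $f$, it follows that $\ul\le\limsup_kf(k)/k$. In particular $\lambda<\infty$ for every $f$ considered in \cite{BH23}. Condition (M) holds whenever $\ul<\lambda$, and so for all linear $f$ and all $f$ with $f(k)=o(k)$. For $m=1$, the inequality $\ul<\lambda$ is Assumption (A2) of \cite{BH23}, and then $\lambda=\lambda^*$.
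\end{remark}

\section{Main results}\label{results}

List the vertices of $\GG_n$ in decreasing order of degree, breaking ties uniformly at random, and let $R_n\in\{1,\dots,n+1\}$ be the position of the root. As in \cite{BH23}, the symbol $\Psi$ stands for degree centrality.

\begin{definition}\label{budget}
For $\ep\in(0,1)$, the \emph{budget} and the \emph{budget at size $n$} are
\[
K_\Psi(\ep)=\inf\Big\{K\in\mathbb N:\liminf_{n\to\infty}\PP(R_n\le K)\ge1-\ep\Big\},\qquad
K_\Psi(\ep,n)=\min\{K:\PP(R_n\le K)\ge1-\ep\}.
\]
\end{definition}

A \emph{degree based algorithm} with budget $K$ receives the list $(d_{\pi(u)}(n))_{0\le u\le n}$, where $\pi$ is an independent uniform permutation, and returns at most $K$ positions. It may be randomized and may depend on $f$, $m$ and $n$. It succeeds if it returns $\pi^{-1}(0)$.

\begin{proposition}\label{optimal}
For all $f$, $m$, $n$ and $K$, a degree based algorithm with budget $K$ succeeds with probability at most $\PP(R_n\le K)$.
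\end{proposition}

\subsection{The persistent regime}

We begin with the case in which everything is explicit.

\begin{theorem}[Linear attachment]\label{linear}
Let $m\ge1$ and $f(k)=k+\beta$ with $\beta>-m$, so that $\lambda=2+\beta/m$. Put $\alpha=m+\beta$. Then
\[
\lim_{\ep\downarrow0}\ep^{\frac{2m+\beta}{m(m+\beta)}}K_\Psi(\ep)
=\frac{\Gamma(\alpha+\lambda)}{\Gamma(\alpha)}
\left[\frac1{\Gamma(\alpha+1)}\prod_{i=0}^{m-1}
\frac{\Gamma\big(\frac{2\alpha+i}{2m+\beta}\big)}{\Gamma\big(\frac{\alpha+i}{2m+\beta}\big)}\right]^{\lambda/\alpha}.
\]
In particular, $K_\Psi(\ep)\sim2/(\pi\ep^2)$ for the Barab\'asi--Albert tree.
\end{theorem}

\begin{theorem}[General attachment]\label{general}
Let $m\ge1$ and let $f$ be any attachment function with $\Phi_2(\infty)<\infty$.
\begin{itemize}
\item[(i)] Whether or not $\lambda$ is finite,
\[
\lim_{\ep\downarrow0}\frac{\log K_\Psi(\ep)}{\log(1/\ep)}=\frac{\lambda}{f_*}.
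\]
\item[(ii)] Suppose $\lambda<\infty$, and put $\ell(\ep)=\big(\ep^{-1}\log^{r-1}(1/\ep)\big)^{\lambda/f_*}$. Then
\[
\lim_{\ep\downarrow0}\frac{K_\Psi(\ep)}{\ell(\ep)}=c,
\]
where $c\in[0,\infty)$ is given by \eqref{constant}. Moreover, $c>0$ if and only if \textup{(M)} holds.
\item[(iii)] Suppose $\lambda<\infty$. There is a constant $C$ such that, for all small $\ep$,
\[
\PP\big(R_n\le C\ell(\ep)\text{ for all }n\ge1\big)\ge1-\ep .
\]
\end{itemize}
Parts (ii) and (iii) hold however ties are broken.
\end{theorem}

\begin{remark}
We compare these statements with those of Section \ref{history}.
\begin{itemize}
\item[(a)] When $\lambda<\infty$ we have $m\ge\hat\mu(\lambda)>f_*/\lambda$, so $\lambda/f_*>1/m\ge f_*/(mf(m))$. Thus the lower exponent in \eqref{old2} is never attained, which answers the question in \cite[Remark 2.4(d)]{BH23}.
\item[(b)] If $f(k)\le C_fk$ for all $k\ge m$, with strict inequality somewhere, then $\hat\mu(2C_f)<m$ by Remark \ref{assump}, and so $\lambda<2C_f$. Thus the upper exponent in \eqref{old2} is attained only by $f(k)=C_fk$.
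\item[(c)] For trees, the lower bound in \eqref{old1} has the right order if and only if $f$ has a unique minimizer.
\item[(d)] If $\lambda<\infty$ and (M) fails, the theorem gives the exponent and $K_\Psi(\ep)=o(\ell(\ep))$, but not the exact order. We do not treat the varying numbers of edges mentioned in \cite[Remark 2.4(f)]{BH23}.
\end{itemize}
\end{remark}

\subsection{The non-persistent regime}

Suppose $\Phi_2(\infty)=\infty$, so that also $\Phi_1(\infty)=\infty$. Define
\[
k(t)=\min\{k\ge m:\Phi_1(k)\ge t\},\qquad
\Lambda(k)=\sum_{i=m}^{k-1}\Big[\frac\lambda{f(i)}-\log\Big(1+\frac\lambda{f(i)}\Big)\Big],
\]
and put $t_n=\lambda^{-1}\log n$, $\sigma_n^2=\Phi_2(k(t_n))$ and $\Lambda_n=\Lambda(k(t_n))$.

\begin{theorem}\label{nonpers}
Let $m\ge1$. Suppose that $f(k)\to\infty$, $\Phi_2(\infty)=\infty$ and $\ul<\lambda$. Then
\[
\frac{\log R_n-\Lambda_n}{\lambda\sigma_n}\Rightarrow N(0,1).
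\]
Consequently, for fixed $\ep\in(0,1)$, with $z_\ep$ the upper $\ep$-quantile of $N(0,1)$,
\[
\log K_\Psi(\ep,n)=\Lambda_n+(\lambda z_\ep+o(1))\sigma_n\sim\tfrac12\lambda^2\sigma_n^2\qquad\text{as }n\to\infty.
\]
\end{theorem}

\begin{remark}
Every non-persistent $f$ in \cite[Theorem 2.5]{BH23} satisfies these hypotheses. The bound $b_n$ there has logarithm of order $\sigma_n^2\log(\sigma_n^{-2}\log n)$. Since $\sigma_n^2=o(\log n)$, we get $K_\Psi(\ep,n)=b_n^{o(1)}$. For $f(k)=\sqrt k$, for instance, $K_\Psi(\ep,n)=(\log n)^{\lambda^2+o(1)}$, whereas $b_n$ exceeds every power of $\log n$.
\end{remark}

\subsection{Outline of proof techniques}

\begin{enumerate}
\item We use the collapsed branching process of \cite{BH23}. For $m>1$ it has no branching property, but the birth time of $v_j$ still depends only on $\xi_0,\dots,\xi_{j-1}$. Centered sums taken in order of birth are therefore martingales, an idea that goes back to Nerman \cite{Ner81}. The population size then satisfies a renewal equation up to a martingale and a bounded remainder. This gives exponential growth at rate $\lambda$, with all moments.
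\item As in \cite{DM09,BB21}, degrees are tracked by martingales. The eventual rank of the root is a counting function evaluated at the limit of the root's martingale.
\item The lower bound in \eqref{old1} comes from letting the root stall at a degree that minimizes $f$. We show that such stalling accounts for the whole tail of the rank. To do so we condition on the root's reproduction, treat it as an external input to the rest of the network, and prove that the growth of the network is continuous in this input.
\item In the non-persistent regime, birth times may be replaced by deterministic ones. The number of vertices above a given degree is then a sum of independent indicators.
\end{enumerate}

\section{Branching process embedding}\label{embedding}

An \emph{input} is a non-decreasing, right-continuous function $a:[0,\infty)\to\{0,1,\dots\}\cup\{\infty\}$. Define recursively
\begin{equation}\label{tau}
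\tau_j^a=\inf\Big\{t\ge0:\ a(t)+\sum_{i=1}^{j-1}\xi_i(t-\tau_i^a)\ge m(j-1)\Big\},\qquad
N^a(t)=\#\{j\ge1:\tau_j^a\le t\}.
\end{equation}
Then $0=\tau_1^a\le\tau_2^a\le\cdots$. Let $\FF_j=\sigma(E_{i,k}:1\le i\le j,\ k\ge m)$. Induction on $j$ gives three properties.
\begin{itemize}
\item[(P1)] For deterministic $a$, the time $\tau_j^a$ is $\FF_{j-1}$-measurable.
\item[(P2)] Increasing $a$, or any of the functions $\xi_i$, can only decrease $\tau_j^a$.
\item[(P3)] If $a=b$ on $[0,T)$, then $\tau_j^a\wedge T=\tau_j^b\wedge T$.
\end{itemize}
The network corresponds to the input $a=\xi_0$. Put $\tau_0=0$ and $\tau_j=\tau_j^{\xi_0}$ for $j\ge1$. Think of $v_j$ as born at time $\tau_j$ and as \emph{ringing} at the jumps of $\xi_j(\cdot-\tau_j)$. The interval $(\tau_{n-1},\tau_n]$ contains exactly $m$ rings, and we join $v_n$ to the vertices that produced them. By lack of memory, each of these rings comes from $v_i$, $i<n$, with probability proportional to $f$ of its current degree. We may therefore assume that
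\begin{equation}\label{degrees}
d_j(n)=m+\xi_j(\tau_n-\tau_j),\qquad 0\le j\le n .
\end{equation}
This is the embedding of \cite[Section 3]{BH23}, which for $m=1$ is that of Athreya and Karlin \cite{AK68}. Since $\xi_0$ is independent of $(\xi_j)_{j\ge1}$, results for deterministic inputs apply to the network conditionally on $\xi_0$.

\subsection{Moment and renewal estimates}

For the rest of Section \ref{embedding} we work in one of three settings.
\begin{itemize}
\item[(S1)] $\Phi_2(\infty)<\infty$ and $\lambda<\infty$.
\item[(S2)] $\ul<\lambda$.
\item[(S3)] Each $\xi_j$ is replaced by $\xi_j\wedge L$ for an integer $L>m$, and $\mu,\hat\mu,\lambda$ are redefined accordingly.
\end{itemize}
In (S3), $\hat\mu$ consists of the first $L$ terms of the original series. It decreases continuously from $L$ to $0$, so (M) holds.

From $x-\log(1+x)\le x^2/2$ we get
\begin{equation}\label{subg}
\E e^{-\theta(S(k)-\Phi_1(k))}\le e^{\theta^2\Phi_2(k)/2},\qquad\theta>0 .
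\end{equation}

\begin{lemma}\label{moments}
For every $q\ge1$, $\int_0^\infty e^{-\lambda t}\|\xi(t)\|_q\,dt<\infty$.
\end{lemma}

\begin{proof}
In (S3), $\xi$ is bounded. Otherwise we use $\|\xi(t)\|_q\le\sum_{k>m}\PP(S(k)\le t)^{1/q}$.

In (S1), \eqref{subg} with $\theta=2q\lambda$ gives $\PP(S(k)\le t)^{1/q}\le C\min\{1,e^{2\lambda(t-\Phi_1(k))}\}$. Integrating and then applying Jensen's inequality, we obtain
\[
\int_0^\infty e^{-\lambda t}\|\xi(t)\|_q\,dt\le C\sum_{k>m}e^{-\lambda\Phi_1(k)}\le C\hat\mu(\lambda)\le Cm .
\]
In (S2), choose $\ul<\theta'<\theta<\lambda$. We have $(1+q\theta x)^{1/q}\ge1+\theta'x$ for small $x>0$, and $1/f(i)\to0$. Hence
\[
\PP(S(k)\le t)^{1/q}\le e^{\theta t}\prod_{i=m}^{k-1}\Big(1+\frac{q\theta}{f(i)}\Big)^{-1/q}\le Ce^{\theta t}\,\E e^{-\theta'S(k)},
\]
and $\|\xi(t)\|_q\le C\hat\mu(\theta')e^{\theta t}$.
\end{proof}

For a function $g$ on $[0,\infty)$, let $\|g\|_*=\sum_{l\ge0}\sup_{[l,l+1)}|g|$. If $h\ge0$ is non-decreasing and $\theta>0$, then comparing the supremum over $[l,l+1)$ with the integral over $[l+1,l+2)$ gives
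\begin{equation}\label{star}
\|e^{-\theta\,\cdot}h\|_*\le e^{2\theta}\int_0^\infty e^{-\theta t}h(t)\,dt .
\end{equation}
The measure $\nu(dt)=m^{-1}e^{-\lambda t}\mu(dt)$ has mass at most one. Put $\kappa=1/\int t\,\nu(dt)$ if (M) holds, and $\kappa=0$ otherwise.

\begin{lemma}\label{renewal}
The measure $\sum_{k\ge1}\nu^{*k}$ has a bounded density $u$, and $u(t)\to\kappa$ as $t\to\infty$.
\end{lemma}

\begin{proof}
The measure $\mu$ is the convolution of the exponential law of rate $f(m)$ with another measure. So $\nu$ has a density $\varphi$ for which $e^{(\lambda+f(m))t}\varphi(t)$ is non-decreasing. This density is continuous almost everywhere, and $\|\varphi\|_*<\infty$ by \eqref{star}. Hence it is directly Riemann integrable. Let $U=\sum_{k\ge0}\nu^{*k}$ and $u=\varphi*U$. Since $U$ gives uniformly bounded mass to unit intervals, $u$ is bounded.

The key renewal theorem \cite[Section XI.1]{Fel71} states that if $\nu$ is a non-arithmetic probability measure and $\varphi$ is directly Riemann integrable, then $\varphi*U(t)\to\int\varphi\big/\int t\,\nu(dt)$, the limit being zero if the mean is infinite. This covers the case of mass one. If the mass is smaller, then $U$ is finite and $u(t)\to0$ by dominated convergence.
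\end{proof}

Write $\UU g=g+g*u$. If $z$ and $g$ are locally bounded and $z=g+z*\nu$, then iteration gives $z=\UU g$. Likewise $z\le g+z*\nu$ implies $z\le\UU g$. By Lemma \ref{renewal},
\begin{equation}\label{U}
\sup_t|\UU g(t)|\le C\|g\|_*,\qquad\text{and}\qquad g*u(t)\to\kappa\int_0^\infty g\quad\text{for integrable }g .
\end{equation}
We also use Rosenthal's inequality \cite[Theorem 2.12]{HH80}: for martingale differences $D_i$ and $q\ge2$,
\begin{equation}\label{ros}
\E\Big|\sum_iD_i\Big|^q\le C\,\E\Big(\sum_i\E[D_i^2\mid\FF_{i-1}]\Big)^{q/2}+C\sum_i\E|D_i|^q .
\end{equation}
By Fatou's lemma it extends to almost surely convergent series.

\subsection{Asymptotics for population size and birth times}

For an input $a$, put $I_T(a)=\int_T^\infty e^{-\lambda t}(1+a(t))\,dt$ and $I(a)=I_0(a)$. Note that $I(a)\ge1/\lambda$. By Lemma \ref{moments} and Minkowski's inequality, $I(\xi_0)$ has moments of all orders.

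\begin{proposition}\label{growth}
Let $a,b$ be deterministic inputs with $I(a),I(b)<\infty$. The following hold, with constants that do not depend on $a,b,t,T$.
\begin{itemize}
\item[(i)] $\|N^a(t)\|_q\le CI(a)e^{\lambda t}$ for every $q\ge1$.
\item[(ii)] $e^{-\lambda t}N^a(t)$ converges almost surely and in $L^1$ to a limit $W^a$. If \textup{(M)} holds then $\E W^a>0$. Otherwise $W^a=0$.
\item[(iii)] If $a\le b$, and $a=b$ on $[0,T)$, then $\E[N^b(t)-N^a(t)]\le CI_T(b)e^{\lambda t}$.
\end{itemize}
\end{proposition}

\begin{proof}
We omit the superscript $a$ where possible.

\smallskip\noindent\textbf{Step 1: The first moment.} Let $N_J=N\wedge J$. By \eqref{tau},
\[
m(N_J(t)-1)\le a(t)+\sum_{i=1}^J\xi_i(t-\tau_i).
\]
By (P1), the sum has expectation $\E\sum_{i=1}^J\mu(t-\tau_i)=\int_0^t\E N_J(t-s)\,\mu(ds)$. Thus $z_J(t)=e^{-\lambda t}\E N_J(t)$ satisfies $z_J\le e^{-\lambda\,\cdot}(1+a)+z_J*\nu$. By \eqref{star} and \eqref{U}, $z_J\le CI(a)$. Letting $J\to\infty$ proves (i) for $q=1$. In particular, $N(t)<\infty$ almost surely.

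\smallskip\noindent\textbf{Step 2: The renewal equation.} Define
\[
\rho(t)=mN(t)-a(t)-\sum_{i\ge1}\xi_i(t-\tau_i),\qquad
\Delta(t)=\sum_{i\ge1}\big[\xi_i(t-\tau_i)-\mu(t-\tau_i)\big].
\]
If $N(t)=j$, then $\tau_j\le t<\tau_{j+1}$, so \eqref{tau} gives $\rho(t)\in\{1,\dots,m\}$. Also $\E\Delta(t)=0$ by (P1) and Step 1. With
\[
z(t)=e^{-\lambda t}N(t),\qquad G(t)=m^{-1}e^{-\lambda t}\big(\rho(t)+a(t)+\Delta(t)\big),
\]
we have $z=G+z*\nu$ on almost every path. Therefore
\begin{equation}\label{zUG}
z=\UU G .
\end{equation}

\smallskip\noindent\textbf{Step 3: Higher moments.} Let $q\ge2$, and suppose that (i) holds for $q/2$. For an integer $l\in[0,t]$, let $\Delta_l(t)$ be the part of the sum $\Delta(t)$ with $\tau_i\in[l,l+1)$. By (P1), its terms are martingale differences. Given $\FF_{i-1}$, the $i$-th term has $L^q$ norm at most $2\|\xi(t-l)\|_q1_{\{\tau_i<l+1\}}$. As $N\ge1$, inequality \eqref{ros} gives
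\[
\|\Delta_l(t)\|_q\le C\|\xi(t-l)\|_q\,\|N(l+1)\|_{q/2}^{1/2}\le CI(a)^{1/2}e^{\lambda l/2}\|\xi(t-l)\|_q .
\]
Put $g_q(s)=e^{-\lambda s}\|\xi(s)\|_q$, so that $\|g_q\|_*<\infty$ by Lemma \ref{moments} and \eqref{star}. Summing over $l$, we get
\begin{equation}\label{noise}
e^{-\lambda t}\|\Delta(t)\|_q\le CI(a)^{1/2}\psi_q(t),\qquad
\psi_q(t):=\sum_{0\le l\le t}e^{-\lambda l/2}g_q(t-l),\qquad\|\psi_q\|_*<\infty .
\end{equation}
Hence the function $t\mapsto\|G(t)\|_q$ has $\|\cdot\|_*$ norm at most $CI(a)$. Now \eqref{zUG}, Minkowski's inequality and \eqref{U} give (i) for $q$. Induction along $q=2,4,8,\dots$ proves (i).

\smallskip\noindent\textbf{Step 4: Convergence.} By Step 3, $\E\int|G|<\infty$, and $\E\sum_n|G(n/k)|<\infty$ for each $k\in\mathbb N$. So \eqref{U} and \eqref{zUG} show that, almost surely and for every $k$,
\begin{equation}\label{W}
z(n/k)\to W^a:=\kappa\int_0^\infty G(t)\,dt\qquad\text{as }n\to\infty .
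\end{equation}
For $t\in[n/k,(n+1)/k]$, monotonicity of $N$ gives $e^{-\lambda/k}z(n/k)\le z(t)\le e^{\lambda/k}z((n+1)/k)$. Thus $z(t)\to W^a$ almost surely, and in $L^1$ by (i). Since $\E G(t)\ge m^{-1}e^{-\lambda t}$, part (ii) follows.

\smallskip\noindent\textbf{Step 5: Dependence on the input.} In the situation of (iii), (P3) gives $\rho^a=\rho^b$ on $[0,T)$. Both $\Delta^a$ and $\Delta^b$ are centered, so
\[
|\E G^b(t)-\E G^a(t)|\le e^{-\lambda t}(1+b(t))1_{\{t\ge T\}} .
\]
By \eqref{star}, the right side has $\|\cdot\|_*$ norm at most $CI_T(b)$. Take expectations in \eqref{zUG} and apply \eqref{U}.
\end{proof}

The next lemma is needed only in the non-persistent regime.

\begin{lemma}\label{birth}
In setting \textup{(S2)}, $\tau_n-\lambda^{-1}\log n$ converges almost surely to a finite limit.
\end{lemma}

\begin{proof}
By Proposition \ref{growth}, $ne^{-\lambda\tau_n}\to W:=W^{\xi_0}$. We must show that $W>0$ almost surely.

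Fix $J\ge2$ and consider the constant input $a\equiv m(J-1)$, for which $\tau_1^a=\dots=\tau_J^a=0$ and $I(a)\le CJ$. Since $\kappa>0$, formula \eqref{W} shows that $W^a=0$ forces $\int e^{-\lambda t}|\Delta(t)|\,dt\ge m(J-1)/\lambda$. By \eqref{noise} and Markov's inequality, $\PP(W^a=0)\le CJ^{-1/2}$.

Let $\tau_j'$ and $W'$ be the birth times and the limit built from this input and the shifted sequence $(\xi_{n+i})_{i\ge1}$. Let $B_n$ be the event that $v_{n+1},\dots,v_{n+J}$ all have degree $m$ in $\GG_{n+J}$. Until one of these vertices is chosen as a target, each of their $mJ$ edges chooses one of them with conditional probability at most $Jf(m)/(nf_*)$. Hence $\PP(B_n)\to1$.

We claim that $\tau_{n+j}\le\tau_{n+J}+\tau_j'$ for all $j\ge1$ on $B_n$. This is clear for $j\le J$. Let $j>J$, assume the claim for smaller indices, and put $t=\tau_{n+J}+\tau_j'$. On $B_n$, all $m(n+J-1)$ rings up to time $\tau_{n+J}$ come from $v_0,\dots,v_n$. Therefore
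\[
\sum_{i=0}^{n+j-1}\xi_i(t-\tau_i)\ge m(n+J-1)+\sum_{i=1}^{j-1}\xi_{n+i}(\tau_j'-\tau_i')\ge m(n+j-1),
\]
which proves the claim. It follows that $W\ge e^{-\lambda\tau_{n+J}}W'$ on $B_n$, and so $\PP(W=0)\le\PP(B_n^c)+CJ^{-1/2}$. Let $n\to\infty$ and then $J\to\infty$.
\end{proof}

\section{Martingales tracking degrees}\label{martingales}

In this section $\Phi_2(\infty)<\infty$. The martingale $M_j(k)=S_j(k)-\Phi_1(k)$ is bounded in $L^2$. Let $X_j$ be its limit and put $\underline X_j=\inf_kM_j(k)$. By \eqref{subg} and Doob's $L^2$ inequality for the submartingale $e^{-\theta M(k)/2}$, we have $\E e^{-\theta\underline X}<\infty$ for all $\theta>0$. When $\lambda<\infty$, dominated convergence gives
\begin{equation}\label{gamma}
\gamma:=\E e^{-\lambda X}=\prod_{k\ge m}\frac{e^{\lambda/f(k)}}{1+\lambda/f(k)}\in(0,\infty).
\end{equation}
For $x\in\mathbb R$, define
\[
Q^a(x)=\#\{j\ge1:\tau_j^a+X_j\le x\},\qquad
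\bar Q^a(x)=\#\{j\ge1:\tau_j^a+\underline X_j\le x\}.
\]
Then $Q^a\le\bar Q^a$, and both increase with $a$ by (P2).

\begin{lemma}\label{counts}
Suppose $\lambda<\infty$, and let $a,b$ be deterministic inputs with $I(a),I(b)<\infty$.
\begin{itemize}
\item[(i)] $\|\bar Q^a(x)\|_q\le C(1+I(a)e^{\lambda x})$ for every $q\ge1$.
\item[(ii)] $e^{-\lambda x}Q^a(x)\to\gamma W^a$ in $L^1$ as $x\to\infty$.
\item[(iii)] If $a\le b$, and $a=b$ on $[0,T)$, then $\E[Q^b(x)-Q^a(x)]\le CI_T(b)e^{\lambda x}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $F$ be the distribution function of $X$, and set
\[
\Pi^a(x)=\sum_{j\ge1}F(x-\tau_j^a)=\int_{\mathbb R}N^a(x-s)\,F(ds).
\]
Since $\int e^{-\lambda s}F(ds)=\gamma$, Proposition \ref{growth} gives $\|\Pi^a(x)\|_q\le CI(a)e^{\lambda x}$. By dominated convergence it also gives $e^{-\lambda x}\Pi^a(x)\to\gamma W^a$ in $L^1$.

By (P1), $Q^a(x)-\Pi^a(x)$ is the sum of the martingale differences $1_{\{X_j\le x-\tau_j^a\}}-F(x-\tau_j^a)$. In particular $\E Q^a(x)=\E\Pi^a(x)$, so (iii) follows from Proposition \ref{growth}(iii). For $q\ge2$, the $j$-th difference has conditional $q$-th absolute moment at most $F(x-\tau_j^a)$. By \eqref{ros},
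\[
\E|Q^a(x)-\Pi^a(x)|^q\le C\,\E\,\Pi^a(x)^{q/2}+C\,\E\,\Pi^a(x).
\]
The case $q=2$ proves (ii). In general the right side is at most $C(1+\E\,\Pi^a(x)^q)$, which proves the bound in (i) for $Q^a$. The same argument, with $\underline X$ in place of $X$, proves it for $\bar Q^a$.
\end{proof}

The rank of the root is described by the two variables
\[
R=Q^{\xi_0}(X_0),\qquad \bar R=\bar Q^{\xi_0}\Big(\sup_kM_0(k)+1/f_*\Big).
\]

\begin{lemma}\label{rank}
Almost surely, and however ties are broken, the following hold.
\begin{itemize}
\item[(i)] $R_n\le1+\bar R$ for all $n$.
\item[(ii)] If $\tau_n\to\infty$, then $\liminf_nR_n\ge1+R$.
\item[(iii)] If $\lambda<\infty$, then $R_n=1+R$ for all large $n$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $0\le j\le n$ and $d=d_j(n)$. By \eqref{degrees}, $S_j(d)\le\tau_n-\tau_j<S_j(d+1)$. Equivalently,
\begin{equation}\label{sandwich}
\tau_j+M_j(d)\le\tau_n-\Phi_1(d)<\tau_j+M_j(d+1)+1/f(d).
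\end{equation}
Suppose $j\ge1$ and $d_j(n)\ge d_0(n)$. Then the first inequality for $v_j$ and the second for $v_0$ show that $j$ is counted by $\bar R$. This proves (i).

If $\tau_n\to\infty$, then $d_j(n)\to\infty$ for each $j$, and \eqref{sandwich} gives $\tau_n-\Phi_1(d_j(n))\to\tau_j+X_j$. For $j\ge1$, the variable $X_j$ has a density and is independent of $(\tau_j,X_0)$, so $\tau_j+X_j\ne X_0$. Thus eventually $d_j(n)>d_0(n)$ if $j$ is counted by $R$, and eventually $d_j(n)<d_0(n)$ otherwise. This proves (ii).

If $\lambda<\infty$, then $\tau_n\to\infty$ by Proposition \ref{growth}(i) and $\bar R<\infty$ by Lemma \ref{counts}(i), both applied conditionally on $\xi_0$. So only finitely many vertices ever match the degree of the root, and (iii) follows.
\end{proof}

\section{Budget lower bounds}\label{lower}

We first compare degree centrality with other degree based algorithms. The argument is a form of the reflection principle.

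\begin{proof}[Proof of Proposition \ref{optimal}]
A \emph{history} is the ordered list of the targets of the edges of $v_2,\dots,v_n$. Fix $1\le j\le n$ and a history with $d_0(n)<d_j(n)$. We have $d_0(j)\ge m=d_j(j)$, and each later edge changes the difference of these two degrees by at most one. So there is a first moment, at or after the completion of $\GG_j$, at which they are equal. Interchange $v_0$ and $v_j$ as targets of all subsequent edges.

This operation is injective, since it does not change that first moment. It preserves the probability of the history, since at each step the degree of the target and the multiset of available degrees are unchanged. It exchanges $d_0(n)$ with $d_j(n)$ and fixes the other degrees. Hence a degree vector with $d_0(n)\le d_j(n)$ is at most as likely as the vector with these two entries exchanged.

For a list $x$, let $p_x(u)$ be the probability that $x$ is observed and $\pi(u)=0$. Suppose $x_u\le x_w$. Pairing each $\pi$ satisfying $\pi(u)=0$ with $\pi\circ(u\ w)$, we get $p_x(u)\le p_x(w)$. Thus, for each $x$, the sum of $p_x$ over $K$ positions is maximized by any choice of $K$ largest entries of $x$.
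\end{proof}

The next lemma requires no growth condition on $f$. Like \cite[Lemma 7.1]{BH23}, it delays the root at a minimizer of $f$.

\begin{lemma}\label{lowerexp}
If $\Phi_2(\infty)<\infty$, then $\liminf_{\ep\downarrow0}\log K_\Psi(\ep)/\log(1/\ep)\ge\lambda/f_*$.
\end{lemma}

\begin{proof}
\textbf{Case 1: $\tau_n\to\infty$ almost surely.} Fix $0<\theta<\lambda$. Since $\hat\mu(\theta)>m$, there is $L>m$ such that the first $L$ terms of $\hat\mu(\theta)$ have sum greater than $m$. The truncated system of (S3) then has growth rate greater than $\theta$. Let $\tilde\tau_j$ be its birth times with zero input. By (P2), $\tau_j\le\tilde\tau_j$. By Proposition \ref{growth}(ii), there is $B>0$ such that the event
\[
A=\{\tilde\tau_j\le B+\theta^{-1}\log j\text{ for all }j\ge1\}
\]
has positive probability.

Let $\delta=\PP(X\le0)>0$, and let $A_K$ be the event that $X_j\le0$ for at least $K$ indices $1\le j\le2K/\delta$. By the law of large numbers, $\PP(A_K)\to1$. The variable $X_0$ is independent of $A\cap A_K$. It has an independent exponential summand of rate $f_*$, so $\PP(X_0\ge x)\ge C^{-1}e^{-f_*x}$ for $x\ge0$. By Lemma \ref{rank}(ii) and Fatou's lemma, for large $K$,
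\[
\liminf_n\PP(R_n>K)\ge\PP(R\ge K)\ge\PP(A\cap A_K)\,\PP\big(X_0\ge B+\theta^{-1}\log(2K/\delta)\big)\ge c_\theta K^{-f_*/\theta}
\]
with $c_\theta>0$. Hence the lower limit in the lemma is at least $\theta/f_*$. Let $\theta\uparrow\lambda$.

\smallskip\noindent\textbf{Case 2: $\PP(\sup_n\tau_n<\infty)>0$.} Consider the untruncated system with zero input. With positive probability, neither $v_2$ nor $v_3$ has rung by time $\tau_3^0$. Given this event, discard all later rings of $v_1$, which can only delay births. By lack of memory, what remains is a copy of the original embedding, with $v_2,v_3$ in the roles of $v_0,v_1$. Hence $\tau_\infty^0:=\sup_n\tau_n^0$ is finite with positive probability.

The event $\{S_0(m+1)>\tau_\infty^0\}$ therefore has positive probability. On this event, by (P3), the root has the minimal degree $m$ in every $\GG_n$. As ties are broken uniformly, it is then among the first $K$ vertices with probability at most $K/(n+1)$. So $K_\Psi(\ep)=\infty$ for small $\ep$.
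\end{proof}

\section{General attachment: Proof of Theorem \ref{general}}\label{gensec}

Until the final proof of this section, we assume $\Phi_2(\infty)<\infty$ and $\lambda<\infty$, and we put $p=f_*/\lambda$.

\subsection{Conditioning on the delay of the root}

Let $\mathcal M=\{i_1<\dots<i_r\}$ be the set of minimizers of $f$. The total time that the root spends at these degrees, and the proportions in which this time is split, are
\[
H=\frac1{f_*}\sum_{s=1}^rE_{0,i_s},\qquad \Theta_s=\frac{E_{0,i_s}}{f_*H}.
\]
The variable $H$ has density $w(y)=f_*^ry^{r-1}e^{-f_*y}/(r-1)!$. Let $\HH$ be generated by $(\Theta_s)_{s\le r}$ and $(E_{0,k})_{k\notin\mathcal M}$. Then $H$, $\HH$ and $(E_{j,k})_{j\ge1,k\ge m}$ are independent.

For $y\in[0,\infty]$, let $a_y$ be the input obtained from $\xi_0$ by giving it the holding time $y\Theta_s$ at degree $i_s$, for each $s$. These inputs are $\HH$-measurable and decrease in $y$. Moreover,
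\[
a_H=\xi_0,\qquad a_\infty=\xi_0\wedge(i_1-m),\qquad a_y=a_\infty\text{ on }[0,y\Theta_1).
\]
Define the $\HH$-measurable variables
\[
Y=-\frac r{f_*}+\sum_{k\notin\mathcal M}\frac{E_{0,k}-1}{f(k)},\qquad
\bar Y=\frac1{f_*}+\sup_{l\ge m}\sum_{k<l,\ k\notin\mathcal M}\frac{E_{0,k}-1}{f(k)} .
\]
Then $X_0=H+Y$ and $\sup_kM_0(k)+1/f_*\le H+\bar Y$. Setting $R(y)=Q^{a_y}(y+Y)$ and $\bar R(y)=\bar Q^{a_0}(y+\bar Y)$, we have
\begin{equation}\label{RH}
R=R(H),\qquad\bar R\le\bar R(H),\qquad R(y)\le\bar R(y).
\end{equation}
Finally, let $V=\gamma e^{\lambda Y}W^{a_\infty}$, with $\gamma$ as in \eqref{gamma}. The constant in Theorem \ref{general} is
\begin{equation}\label{constant}
c=\left(\frac{\E V^p}{(r-1)!}\right)^{1/p}
=\gamma\left(\frac{\E\big[e^{f_*Y}(W^{a_\infty})^{f_*/\lambda}\big]}{(r-1)!}\right)^{\lambda/f_*}.
\end{equation}
Here $W^{a_\infty}$ is the limiting normalized size of a network whose root stops receiving edges when its degree first minimizes $f$.

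\begin{lemma}\label{delay}
(i) $e^{-\lambda y}R(y)\to V$ in probability as $y\to\infty$.

(ii) There is $q>p$ such that $\sup_{y\ge0}\E\big(e^{-\lambda y}\bar R(y)\big)^q<\infty$.
\end{lemma}

\begin{proof}
Since $a_0(t)\le\xi_0(t+H)$, we have $I(a_0)\le e^{\lambda H}I(\xi_0)$. As $a_0$ is independent of $H$, for every $s\ge1$,
\[
\PP(H\le1)\,\E I(a_0)^s\le e^{\lambda s}\,\E I(\xi_0)^s<\infty .
\]
So $I(a_0)$ has all moments, and Lemma \ref{counts} applies conditionally on $\HH$ to all the inputs $a_y$.

(i) By Lemma \ref{counts}(iii), almost surely,
\[
\E\big[e^{-\lambda y}|R(y)-Q^{a_\infty}(y+Y)|\ \big|\ \HH\big]\le Ce^{\lambda Y}I_{y\Theta_1}(a_0)\to0 .
\]
By Lemma \ref{counts}(ii), $e^{-\lambda y}Q^{a_\infty}(y+Y)\to V$ in $L^1$, conditionally on $\HH$. Together these give (i).

(ii) Let $f_{**}=\min_{k\notin\mathcal M}f(k)$, so that $f_{**}>f_*$. For $0<\theta<f_{**}$, Doob's inequality gives
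\begin{equation}\label{Ymom}
\E e^{\theta\bar Y}\le4e^{\theta/f_*}\prod_{k\notin\mathcal M}\frac{e^{-\theta/f(k)}}{1-\theta/f(k)}<\infty .
\end{equation}
Choose $q$ with $f_*<\lambda q<f_{**}$. By Lemma \ref{counts}(i), and Jensen's inequality if $q<1$,
\[
\E\big[(e^{-\lambda y}\bar R(y))^q\mid\HH\big]\le C\big(1+I(a_0)e^{\lambda\bar Y}\big)^q,\qquad y\ge0 .
\]
The right side is integrable by \eqref{Ymom} and H\"older's inequality.
\end{proof}

By Fatou's lemma $\E V^q<\infty$, so $c<\infty$. By Proposition \ref{growth}(ii), applied conditionally on $\HH$, we have $c>0$ if and only if (M) holds.

\subsection{The tail of the rank}

We now integrate over $H$, in the manner of Breiman's lemma on tails of products \cite{Bre65}.

\begin{lemma}\label{tail}
As $K\to\infty$,
\[
\PP(R\ge K)=(c^p+o(1))K^{-p}(p\log K)^{r-1},\qquad
\PP(\bar R\ge K)=O\big(K^{-p}(\log K)^{r-1}\big).
\]
\end{lemma}

\begin{proof}
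Put $y_K=\lambda^{-1}\log K$. By \eqref{RH} and independence, $\PP(R\ge K)=\int_0^\infty\PP(R(y)\ge K)w(y)\,dy$. The substitution $y=y_K+z$ gives
\[
\frac{\PP(R\ge K)}{w(y_K)}=\int_{-y_K}^\infty\PP\Big(e^{-\lambda(y_K+z)}R(y_K+z)\ge e^{-\lambda z}\Big)\Big(1+\frac z{y_K}\Big)^{r-1}e^{-f_*z}\,dz .
\]
By Lemma \ref{delay}(ii) and Markov's inequality, once $y_K\ge1$ the integrand is at most
\[
\min\{1,Ce^{q\lambda z}\}\,(1+|z|)^{r-1}e^{-f_*z}.
\]
This function is integrable on $\mathbb R$, because $q\lambda>f_*$. By Lemma \ref{delay}(i), the integrand converges to $\PP(V\ge e^{-\lambda z})e^{-f_*z}$ for all but countably many $z$. Hence
\[
\frac{\PP(R\ge K)}{w(y_K)}\to\int_{\mathbb R}\PP(V\ge e^{-\lambda z})e^{-f_*z}\,dz=\frac{\E V^p}{f_*}.
\]
Since $w(y_K)/f_*=K^{-p}(p\log K)^{r-1}/(r-1)!$, the first claim follows. The same dominating function works with $\bar R(y)$ in place of $R(y)$, which gives the second.
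\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Suppose first that $\lambda<\infty$. By Lemma \ref{rank}(iii),
\[
K_\Psi(\ep)=\min\{K:\PP(R\ge K)\le\ep\}.
\]
For fixed $x>0$, Lemma \ref{tail} gives $\ep^{-1}\PP(R\ge\lceil x\ell(\ep)\rceil)\to(c/x)^p$ as $\ep\downarrow0$. This limit is less than one for $x>c$ and greater than one for $x<c$. Hence $K_\Psi(\ep)/\ell(\ep)\to c$, which proves (ii). In the same way, if $x$ is large enough then $\PP(\bar R\ge\lceil x\ell(\ep)\rceil)\le\ep$ for all small $\ep$. With Lemma \ref{rank}(i), this proves (iii).

The lower bound in (i) is Lemma \ref{lowerexp}. The upper bound follows from (ii) if $\lambda<\infty$, and is trivial otherwise.
\end{proof}

\section{Linear attachment: Proof of Theorem \ref{linear}}\label{linsec}

By Remark \ref{assump}, $\hat\mu(\theta)=\alpha/(\theta-1)$ for $\theta>1$. Thus $m\lambda=m+\alpha=2m+\beta$, and (M) holds. Also $f_*=\alpha$, $r=1$, $i_1=m$ and $p=\alpha/\lambda$. The input $a_\infty$ is zero, so $W^{a_\infty}=W^0$ is independent of $Y$, and
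\[
c^p=\gamma^p\,\E e^{\alpha Y}\cdot\E(W^0)^p .
\]

\noindent\textbf{Step 1.} We have $\E e^{\alpha Y}=e^{-1}\prod_{i\ge1}e^{-\alpha/(\alpha+i)}(\alpha+i)/i$. The exponential factors cancel against those of $\gamma^p$ in \eqref{gamma}, leaving
\begin{equation}\label{lin1}
\gamma^p\,\E e^{\alpha Y}=\lim_{n\to\infty}\prod_{i=0}^{n-1}\Big(\frac{\alpha+i}{\alpha+\lambda+i}\Big)^p\prod_{i=1}^{n-1}\frac{\alpha+i}i
=\Big(\frac{\Gamma(\alpha+\lambda)}{\Gamma(\alpha)}\Big)^p\frac1{\Gamma(\alpha+1)} .
\end{equation}
Here we used $\prod_{j=0}^{n-1}(j+x)/(j+y)\sim n^{x-y}\Gamma(y)/\Gamma(x)$ for $x,y>0$.

\smallskip\noindent\textbf{Step 2.} In the system with zero input, suppose that $j+1$ vertices have been born and that $i\in\{0,\dots,m-1\}$ rings have occurred since the last birth. The total ringing rate is then $(j+1)\alpha+mj+i=m\lambda j+\alpha+i$. So $\tau_n^0$ is a sum of independent exponential variables, and for $\theta>0$,
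\[
\E e^{-\theta\tau_n^0}=\prod_{i=0}^{m-1}\prod_{j=0}^{n-2}\frac{m\lambda j+\alpha+i}{m\lambda j+\alpha+\theta+i}
\sim n^{-\theta/\lambda}\prod_{i=0}^{m-1}\frac{\Gamma\big(\frac{\alpha+\theta+i}{m\lambda}\big)}{\Gamma\big(\frac{\alpha+i}{m\lambda}\big)} .
\]
The variables $n^pe^{-\alpha\tau_n^0}$ converge almost surely to $(W^0)^p$. Taking $\theta=2\alpha$ shows that they are bounded in $L^2$. Taking $\theta=\alpha$ therefore gives
\begin{equation}\label{lin2}
\E(W^0)^p=\prod_{i=0}^{m-1}\frac{\Gamma\big(\frac{2\alpha+i}{2m+\beta}\big)}{\Gamma\big(\frac{\alpha+i}{2m+\beta}\big)} .
\end{equation}
The theorem follows from \eqref{lin1}, \eqref{lin2} and Theorem \ref{general}(ii). For $m=1$ and $\beta=0$ we get $c=\Gamma(3)/\Gamma(1/2)^2=2/\pi$. \qed

\section{Non-persistent regime: Proof of Theorem \ref{nonpers}}\label{nonsec}

Since $f(k)\to\infty$ and $\Phi_2(\infty)=\infty$, we have $\sigma_n\to\infty$, $\sigma_n^2=o(t_n)$ and $\Lambda_n\sim\lambda^2\sigma_n^2/2$. Fix $x\in\mathbb R$ and put $l_n=k(t_n-x\sigma_n)$, so that $l_n\to\infty$. The $i$-th summands of $\Phi_2$ and of $\Lambda$ are $o(1/f(i))$. Hence
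\begin{equation}\label{ln}
\Phi_1(l_n)=t_n-x\sigma_n+o(1),\qquad\Phi_2(l_n)=\sigma_n^2+o(\sigma_n),\qquad\Lambda(l_n)=\Lambda_n+o(\sigma_n).
\end{equation}
We compare the level $l_n$ first with the degree of the root and then with the other degrees. Let $\mathcal N$ be the standard normal distribution function.

\begin{lemma}\label{rootclt}
$\PP(d_0(n)\ge l_n)\to\mathcal N(x)$.
\end{lemma}

\begin{proof}
The event is $\{S_0(l_n)\le\tau_n\}$. Since $\Phi_3\le\Phi_2/f_*$, Lyapunov's central limit theorem and \eqref{ln} give $(S_0(l_n)-\Phi_1(l_n))/\sigma_n\Rightarrow N(0,1)$. By Lemma \ref{birth} and \eqref{ln}, $(\tau_n-\Phi_1(l_n))/\sigma_n\to x$ almost surely.
\end{proof}

For trees and regular $f$, this limit appears in \cite[Remark 2.7]{BH23}.

\begin{lemma}\label{level}
Let $D_n=\#\{1\le j\le n:d_j(n)\ge l_n\}$. Then $(\log D_n-\Lambda_n)/(\lambda\sigma_n)\to x$ in probability.
\end{lemma}

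\begin{proof}
Once $l_n>m$, \eqref{degrees} gives $D_n=\#\{j\ge1:\tau_j+S_j(l_n)\le\tau_n\}$. Fix $B>0$. On the event $\{\sup_{j\ge1}|\tau_j-t_j|\le B\}$ we have $D_n^-\le D_n\le D_n^+$, where
\[
D_n^\pm=\#\{j\ge1:t_j+S_j(l_n)\le t_n\pm2B\}.
\]
Each of $D_n^\pm$ is a sum of independent indicators, with mean $\E\lfloor ne^{\pm2\lambda B-\lambda S(l_n)}\rfloor$. This mean differs by at most one from
\[
e^{\pm2\lambda B}\,n\,\E e^{-\lambda S(l_n)}
=\exp\big(\pm2\lambda B+\lambda t_n-\lambda\Phi_1(l_n)+\Lambda(l_n)\big)
=\exp\big(\Lambda_n+\lambda x\sigma_n+o(\sigma_n)\big),
\]
where we used \eqref{ln}. The last expression tends to infinity. The variance of $D_n^\pm$ is at most its mean, so $D_n^\pm/\E D_n^\pm\to1$ in probability. By Lemma \ref{birth}, the event on which we worked has probability tending to one as $B\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nonpers}]
If $d_0(n)\ge l_n$, then $R_n\le1+D_n$. Otherwise $R_n>D_n$. Put $Z_n=(\log R_n-\Lambda_n)/(\lambda\sigma_n)$. By Lemmas \ref{rootclt} and \ref{level}, for every $\delta>0$,
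\[
\liminf_n\PP(Z_n\le x+\delta)\ge\mathcal N(x)\ge\limsup_n\PP(Z_n\le x-\delta).
\]
As $x$ and $\delta$ are arbitrary, $Z_n\Rightarrow N(0,1)$. Since $\mathcal N$ is continuous and strictly increasing, the quantiles of $Z_n$ converge as well. This is the statement about $K_\Psi(\ep,n)$.
\end{proof}

\end{document}
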